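# Radial bias in robust clustering of high-dimensional normal scale mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust clustering criteria replace the squared distance in $K$-means by a more slowly growing loss $\rho$. We determine when their global minimizers recover the clusters for $p\gg n$. The model has finitely many clusters and normal scale-mixture noise, whose radial law needs all negative moments but no positive ones. The scatter matrices have trace $p$ and bounded norm. The distances between centers are comparable, and their minimum $\Delta$ is polynomially smaller than $\sqrt p$.

For $K$-spatial-medians we find an explicit sharp threshold for $\Delta^2$, of order $p/n$ times the largest radial variable. For a broad class of losses with a lower bound on cluster sizes, the threshold is $\lambda_*p/n$. The constant $\lambda_*\in[0,\infty]$ vanishes exactly when $t\rho'(t)$ is constant on the support of the radial law, which singles out the logarithm.

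The size-constrained logarithmic criterion succeeds once $\Delta^2\gg\sqrt{p/n}$, provided $n\le p\le n^{3-\kappa}$ for some $\kappa>0$, and the exponent $3$ cannot be raised. In this range, for two equally likely spherical clusters with regularly varying tails, it attains the minimax risk up to a factor $1+o(1)$. So does a reweighted spectral algorithm.

## 1 Introduction

High-dimensional data are often heavy-tailed, and a standard response is to cluster with a loss that grows more slowly than the square. Zhao, Zhuang and Feng (2026) start from the general criterion $\sum_i\rho(\|x_i-m_{c_i}\|)$, choose the spatial-median loss $\rho(t)=t$, and add hard feature exclusion. Their guarantees require the centers to be farther apart than the length of every noise vector. This leaves open how much separation the spatial-median criterion needs, and whether it is the right member of the family.

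For spherical Gaussian clusters the benchmark is known. When $p\ge n$, consistent clustering is possible once the squared separation satisfies $\Delta^2\gg\sqrt{p/n}$. Ndaoud (2022) found the sharp two-cluster rate, and Even, Giraud and Verzelen (2024) showed that exact $K$-means has the optimal order.

Several failures of distance-based criteria are also known. A sufficiently remote point captures a center even for robust losses (García-Escudero and Gordaliza, 1999). High-dimensional noise vectors are nearly orthogonal (Hall, Marron and Neeman, 2005), and $K$-means is biased when cluster covariances have unequal traces (Royer, 2017; Giraud and Verzelen, 2018). That bias is the closest precedent for the effect studied here. Lederman et al. (2026) analyze a separate, algorithmic failure of Lloyd's iteration.

We show that under heavy tails every loss in a broad class, except the logarithm, rewards grouping observations by the size of their noise. We call this *radial bias*. Under the assumptions of Section 3.1, the main contributions are as follows.

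- We give the sharp threshold of the $K$-spatial-median criterion for $p\gg n$. For two equally likely clusters it is $\Delta^2=4p/n$ under Gaussian noise, and of order $p\,n^{1/\nu-1}$ under $t_\nu$ noise with $\nu>1$.
- We give the sharp threshold of every size-constrained criterion in the class. For radial laws with full support, only asymptotically logarithmic losses can succeed at $\Delta^2=o(p/n)$.
- For $n\le p\le n^{3-\kappa}$, the size-constrained logarithmic criterion and an efficient algorithm succeed at $\Delta^2\gg\sqrt{p/n}$. Both are asymptotically exactly minimax for two equally likely spherical clusters with regularly varying tails.
- For two spherical clusters, the gap persists when a fixed fraction of the features is excluded optimally.

The logarithmic loss itself is not new. It underlies $t$ mixtures (Peel and McLachlan, 2000) and likelihoods with one scale per observation (Roizman, Jonckheere and Pascal, 2024). Its weights are the inverse-norm weights used for testing by Feng, Liu and Ma (2021). Feng and Zhuang (2026) instead fit the radial law semiparametrically. To our knowledge, the thresholds below and the necessity of the logarithm for the optimal *rate* are new.

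Section 2 defines the procedures, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\bar\Phi$ for the standard normal upper tail. The misclustering proportion of a labeling $c$ against the true labels $z$ is
$$\operatorname{err}(c)=\min_{\varsigma}n^{-1}\#\{i:\varsigma(c_i)\ne z_i\},$$
where $\varsigma$ ranges over permutations of $[K]$. Limits are taken as $n\to\infty$.

## 2 Methodology

### 2.1 Partitioning criteria

Given $X_1,\dots,X_n\in\mathbb R^p$, put $x_i=X_i/\sqrt p$ and consider
$$\min_{c\in[K]^n}\ \min_{m_1,\dots,m_K}\ \sum_{i=1}^n\rho(\|x_i-m_{c_i}\|).\tag{1}$$
The *size-constrained* version requires every cluster to have at least $\beta n$ members. The *logarithmic criterion* is the size-constrained version with $\rho(t)=\log(t^2+1/p)$. Equivalently, it minimizes $\sum_i\log(1+\|X_i-m_{c_i}\|^2)$ in the original units.

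For *hard feature exclusion* with $K=2$, we also require $m_1$ and $m_2$ to agree outside a set of $s$ coordinates, and we optimize over this set.

**Remark 1 (Origin of the bias).** Let $r_i$ be the length of the noise in $x_i$, and let $w_i=\rho'(r_i)/(2r_i)$. Lemma 3 shows that fitting a center to the noise of a large cluster $\mathcal C$ lowers its cost by about
$$B(\mathcal C)=\frac{\sum_{i\in\mathcal C}w_i^2r_i^2}{\sum_{i\in\mathcal C}w_i}.\tag{2}$$
This is a weighted average of $r_i\rho'(r_i)/2$. Unless $t\rho'(t)$ is constant, regrouping the radii changes it by a constant. Finding the true clusters lowers the cost only by order $n\Delta^2/p$.

### 2.2 A reweighted algorithm

The following procedure needs one spatial median, which is a convex problem, and otherwise runs in polynomial time.

**Algorithm 1.**

1. Let $\hat m_0$ be the spatial median of all the $x_i$, and set $\hat w_i=\|x_i-\hat m_0\|^{-2}$.
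2. Let $\bar x$ be the $\hat w$-weighted mean, and let $Y$ have rows $\hat w_i^{1/2}(x_i-\bar x)$. Let $\Pi$ project onto the orthogonal complement of $(\hat w_i^{1/2})_{i\le n}$. Let $\hat\Lambda$ be a best rank-$K$ approximation of $YY^\top-\Pi$.
3. Obtain labels $c$ by applying a constant-factor approximation for weighted $K$-means to the points $\hat w_i^{-1/2}\hat\Lambda_{i\cdot}$, with weights $\hat w_i$.
4. Repeat $\lceil2\log_2n\rceil$ times. Compute the total weight $\hat W_a$ and weighted mean $\hat m_a$ of each nonempty cluster, and reassign every $i$ to a minimizer over $a$ of
$$Q_{ia}=\|x_i-\hat m_a\|^2+\frac{2\cdot\mathbf 1\{c_i=a\}-1}{\hat W_a}.\tag{3}$$

The correction in (3) removes the influence of an observation on its own center. It is a weighted analogue of the rule of Hartigan and Wong (1979) and of the diagonal deletion in Ndaoud (2022).

## 3 Theoretical Properties

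### 3.1 Unified assumptions and basic concentration

Throughout, $K\ge2$, the proportions $\pi_k>0$, the law $F$, and the constants $M\ge2$, $\kappa\in(0,1)$ and $\beta\in(0,\min_k\pi_k)$ are fixed.

**Assumption 1 (Mixture model).** The observations are i.i.d. with
$$X_i=\mu_{z_i}+\xi_i\Sigma_{z_i}^{1/2}Z_i,$$
where $z_i\sim\pi$, $\xi_i\sim F$ and $Z_i\sim N(0,I_p)$ are independent. Moreover $\xi_i>0$, $\mathbb E\xi^{-q}<\infty$ for every $q>0$, $\operatorname{tr}\Sigma_k=p$, and $\sigma^2:=\max_k\|\Sigma_k\|\le M$.

This covers Gaussian, contaminated Gaussian and all $t_\nu$ noise. The upper tail of $F$ is unrestricted.

**Assumption 2 (Dimension and separation).** With $\Delta_{kl}=\|\mu_k-\mu_l\|$ and $\Delta=\min_{k\ne l}\Delta_{kl}$,
$$n\le p\le e^{\sqrt n},\qquad \max_{k,l}\Delta_{kl}\le M\Delta,\qquad 0<\Delta^2\le p\,n^{-\kappa}.$$

**Assumption 3 (Loss).** The loss $\rho=\rho_n$ is continuous on $[0,\infty)$ and has a positive, locally Lipschitz derivative on $(0,\infty)$. Moreover:

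1. $\rho_n'(t)/t$ is nonincreasing, and $\rho_n'$ is nonincreasing on $[M,\infty)$;
2. $|\rho_n''(t)|\le M(1+t^{-2})$ almost everywhere, and $\rho_n(1)-\rho_n(0)\le M\sqrt n$;
3. $\rho_n'$ converges pointwise to a finite positive function $\rho_\infty'$.

Examples are $t^a$ for $0<a\le1$, the Huber, Cauchy, Welsch and Geman–McClure losses, and $\log(t^2+1/p)$.

Write $x_i=\theta_{z_i}+r_iu_i$, where $\theta_k=\mu_k/\sqrt p$, $r_i>0$ and $\|u_i\|=1$. Let $\Gamma$ be the Gram matrix of the $u_i$, and let $P$ project onto the span of the differences $\theta_k-\theta_l$.

**Lemma 1 (Basic concentration).** Under Assumptions 1–2 there is a constant $C$ such that the event $\mathcal G_n$ defined by
$$\max_i|r_i/\xi_i-1|\le n^{-1/3},\qquad \min_ir_i\ge n^{-\kappa/100},\qquad \sum_ir_i^{-8}\le Cn,$$
$$\|\Gamma-I_n\|\le C\sqrt{n/p},\qquad \sum_i\|Pu_i\|^2\le Cn/p,$$
$$\sup_{k,t}\big|n^{-1}\#\{i:z_i=k,\ \xi_i\le t\}-\pi_kF(t)\big|\le n^{-1/3}$$
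has probability $1-O(n^{-q})$ for every $q$.

A criterion is *consistent* if the largest error among its global minimizers tends to zero in probability. It is *inconsistent* if, for some $\eta>0$, all its global minimizers have error at least $\eta$ with probability tending to one.

### 3.2 The sharp threshold for $K$-spatial-medians

Let $H=1/\mathbb E\xi^{-1}$ and $\xi_{\max}=\max_i\xi_i$, and define
$$\Omega=\min_{k\ne l}\frac{\pi_k\pi_l}{\pi_k+\pi_l}\Delta_{kl}^2,\qquad \Omega_*=\frac pn\,H\,(2\xi_{\max}-H).$$

**Theorem 1.** Suppose Assumptions 1–2 hold and $p/n\to\infty$. Fix $\vartheta\in(0,1)$. There are $\eta>0$ and $\eta_n\to0$ such that, on $\mathcal G_n$ and for large $n$, every unconstrained minimizer $\hat c$ of (1) with $\rho(t)=t$ satisfies the following.

(a) If $\Omega\ge(1+\vartheta)\Omega_*$, then $\operatorname{err}(\hat c)\le\eta_n$.

(b) If $\Omega\le(1-\vartheta)\Omega_*$, then $\operatorname{err}(\hat c)\ge\eta$. If in addition $F$ is a point mass or has unbounded support, some cluster of $\hat c$ is a single observation.

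Thus the criterion isolates single observations even for Gaussian data, where there are no outliers.

### 3.3 The sharp threshold for general losses

A size constraint forbids singletons, but radial bias remains. Put $w=\rho_\infty'(\xi)/(2\xi)$ and $\psi=\xi\rho_\infty'(\xi)/2$. Suppose that $\Delta_{kl}^2/\Delta^2\to d_{kl}$, which always holds along a subsequence.

Call a random label $c$, jointly distributed with $(z,\xi)$, *feasible* if $\Pr(c=a)\ge\beta$ for all $a$. Set $\mathcal W_{ak}=\mathbb E[w;c=a,z=k]$ and $\mathcal W_a=\sum_k\mathcal W_{ak}$. Define
$$\mathcal B(c)=\sum_a\frac{\mathbb E[w\psi;c=a]}{\mathcal W_a},\qquad \mathcal D(c)=\sum_a\sum_{k<l}\frac{\mathcal W_{ak}\mathcal W_{al}}{\mathcal W_a}d_{kl},$$
$$\lambda_*=\sup\Big\{\frac{\mathcal B(c)-\mathcal B(z)}{\mathcal D(c)}:\ c\text{ feasible},\ \mathcal D(c)>0\Big\}\in[0,\infty].$$

**Theorem 2.** Suppose Assumptions 1–3 hold, $p/n\to\infty$ and $n\Delta^2/p\to\lambda\in[0,\infty]$.

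(a) The size-constrained criterion is consistent if $\lambda>\lambda_*$ or $\lambda=\infty$. It is inconsistent if $\lambda<\lambda_*$.

(b) We have $\lambda_*=0$ if and only if $t\rho_\infty'(t)$ is constant on the support of $F$. If that support is $(0,\infty)$, consistency at $\Delta^2=o(p/n)$ therefore forces $\rho'_\infty(t)\propto1/t$.

(c) If $\rho(t)=t$, $F$ has no atoms and $\lambda=0$, then every size-constrained minimizer is asymptotically independent of the true labels. That is, for all $a,k$,
$$\#\{i:\hat c_i=a,z_i=k\}-\pi_k\#\{i:\hat c_i=a\}=o_P(n).$$

### 3.4 Optimality of the logarithmic criterion

Let $\mathcal T(t)=\mathbb E\bar\Phi(t/\xi)$. For $t_\nu$ noise this is the Student tail function. Define
$$S_{kl}^2=\frac{\Delta_{kl}^4/\sigma^2}{\Delta_{kl}^2+(\pi_k^{-1}+\pi_l^{-1})\,p/(n\,\mathbb E\xi^{-2})},\qquad S=\min_{k\ne l}S_{kl}.$$

**Theorem 3.** Suppose Assumptions 1–2 hold, $p\le n^{3-\kappa}$ and $\Delta^2/\sqrt{p/n}\to\infty$. Let $\hat c$ be a minimizer of the logarithmic criterion or the output of Algorithm 1. Then $\operatorname{err}(\hat c)\to0$ in probability. For all fixed $\eta\in(0,1/2)$ and $q>0$,
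$$\mathbb E\operatorname{err}(\hat c)\le(1+o(1))\sum_k\sum_{l\ne k}\pi_k\,\mathcal T\Big(\frac{(1-\eta)S_{kl}}2\Big)+\Pr(\xi>S/\eta)+O(n^{-q}).$$

Neither procedure uses $F$. The next result shows that, for two equally likely spherical clusters with regularly varying tails, knowing $F$ and all the $\xi_i$ would not help.

**Theorem 4.** Under Assumptions 1–2, let $K=2$, $\pi_1=\pi_2$, $\Sigma_k=I_p$ and $\Delta\ge1$. Let $\mathcal R_n$ be the minimax value of $\mathbb E\operatorname{err}$ over centers at distance $\Delta$. For every $\eta>0$, even if the $\xi_i$ are observed,
$$\mathcal R_n\ge(1-o(1))\,\mathcal T\big((1+\eta)S/2\big).$$
In particular, $\mathcal R_n$ stays away from zero if $\Delta^2=O(\sqrt{p/n})$.

Suppose also that the conditions of Theorem 3 hold and that $\Pr(\xi>t)$ is regularly varying with index $-\nu<0$. Then $\mathcal R_n$ and the worst-case risks of both procedures all equal $(1+o(1))\,\mathcal T(S/2)$.

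The restriction on $p$ reflects a second-order bias.

**Theorem 5.** Under Assumptions 1–2, if $p/n^3\to\infty$ and $\Delta^2=o(p/n^2)$, the logarithmic criterion is inconsistent.

Since $p/n^2\gg\sqrt{p/n}$ in this range, the exponent $3$ in Theorem 3 cannot be raised for the criterion.

### 3.5 Hard feature exclusion

**Theorem 6.** Suppose Assumptions 1–3 hold, $K=2$, $\Sigma_k=I_p$ and $p/n\to\infty$. Add hard exclusion with $s=\lceil\gamma p\rceil$ to the size-constrained criterion, where $\gamma\in(0,1]$ is fixed.

(a) If $t\rho'_\infty(t)$ is not constant on the support of $F$, there is $\lambda_0>0$ such that the criterion is inconsistent whenever $\Delta^2\le\lambda_0p/n$.

(b) With the logarithmic loss, it is consistent under the conditions of Theorem 3.

Both statements hold whatever the sparsity of $\mu_1-\mu_2$.

### 3.6 Explicit conditions

For $t_\nu$ noise, $\xi_{\max}$ has order $n^{1/\nu}$. Take $\nu>1$, two equally likely spherical clusters, and $n\ll p\le n^{3-\kappa}$. The critical orders of $\Delta^2$ are as follows.

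| Procedure | Critical order | $\nu=3$, $p=n^2$ |
|---|---|---|
| $K$-spatial-medians | $p\,n^{1/\nu-1}$ | $n^{4/3}$ |
| Size-constrained, non-logarithmic loss under Assumption 3 | $p/n$ | $n$ |
| Logarithmic criterion, or Algorithm 1 | $\sqrt{p/n}$ | $n^{1/2}$ |
| Minimax limit | $\sqrt{p/n}$ | $n^{1/2}$ |

For $\nu\le1$, the unconstrained spatial-median criterion is inconsistent throughout the range of Assumption 2 when $p\gg n$.

## 4 Conclusion

For heavy-tailed scale mixtures with $p\gg n$, the loss determines the order of the separation that clustering requires. Bounded influence does not give the optimal order. Within the class studied, the necessary property is that $t\rho'(t)$ be constant over the observed radii.

The negative results concern global minimizers of (1), so better optimization cannot overcome them. They do not describe every local optimum of a Lloyd-type iteration. Nor do they cover exclusion rules that keep only $o(p)$ features.

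## Appendix A. Proofs of the Main Results

### A.1 Proof of Lemma 1

Condition on the labels and put $\tilde Z_i=\Sigma_{z_i}^{1/2}Z_i/\sqrt p$. For a unit vector $a\in\mathbb R^n$, the Gaussian vector $\sum_ia_i\tilde Z_i$ has covariance of trace one and norm at most $M/p$. By Laurent and Massart (2000),
$$\Pr\Big(\Big|\big\|\textstyle\sum_ia_i\tilde Z_i\big\|^2-1\Big|>2\sqrt{Mx/p}+2Mx/p\Big)\le2e^{-x}.$$
Coordinate vectors and $x=n^{1/4}$ control $r_i/\xi_i=\|\tilde Z_i\|$. Taking $x=3n$ on a $1/4$-net of size $9^n$ shows that the Gram matrix of the $\tilde Z_i$ is within $C\sqrt{n/p}$ of $I_n$. Normalizing its diagonal gives the bound on $\Gamma$.

The sum $\sum_i\|P\tilde Z_i\|^2$ is stochastically at most $(M/p)\chi^2_{nK}$. The remaining bounds follow from the Markov, Rosenthal and Dvoretzky–Kiefer–Wolfowitz inequalities. ∎

### A.2 Auxiliary deterministic comparisons

Unless probabilities appear, we argue along an arbitrary sequence of samples in $\mathcal G_n$. The estimates are therefore uniform on $\mathcal G_n$. Constants $C$ may change from line to line. Translate so that $\theta_1=0$, and put
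$$\delta=\Delta/\sqrt p,\qquad \varepsilon^2=\delta^2+1/n,\qquad b=n^{\kappa/10},\qquad t_0=n^{-\kappa/8},\qquad\Gamma_0=\Gamma-I_n.$$
Then $\|\theta_k\|\le M\delta$, and $r_i^{-j}\le b$ for $0\le j\le10$. Also $\varepsilon\ll t_0\ll\min_ir_i$, $b\varepsilon\to0$ and $bt_0^2\to0$.

Assumption 3 gives $\rho_n'(t)\le C(1+1/t)$ and locally uniform convergence of $\rho_n'$. Hence $w_i$ and $w_i^2r_i^2$ are at most $C(1+r_i^{-2})$. Write $W(\mathcal C)=\sum_{i\in\mathcal C}w_i$. We use three facts.

- **(F1)** By Cauchy–Schwarz, the sums of $w_i$, $w_i^2r_i^2$ and $w_i^2$ over $\mathcal C$ are at most $C\sqrt{n|\mathcal C|}$. If $|\mathcal C|\ge\beta'n$ with $\beta'>0$ fixed, half of its radii are below some constant $\bar r$, so $W(\mathcal C)\ge n/C_{\beta'}$.
- **(F2)** Suppose continuous functions $g_n$ converge locally uniformly to $g$, with $|g_n(k,t)|\le C(1+t^{-4})$. Then $n^{-1}\sum_ig_n(z_i,r_i)\to\mathbb Eg(z,\xi)$, by weak convergence and uniform integrability.
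- **(F3)** If the vectors $v_i$ take $O(1)$ distinct values, then $\sum_i\langle u_i,v_i\rangle^2\le C\max_i\|v_i\|^2$, because $\|\Gamma\|\le C$.

Define
$$f_{\mathcal C}(m)=\sum_{i\in\mathcal C}\{\rho(\|x_i-m\|)-\rho(r_i)\},\qquad q_{\mathcal C}(m)=\sum_{i\in\mathcal C}w_i(\|x_i-m\|^2-r_i^2),$$
and $L(\mathcal C)=\min f_{\mathcal C}$. Criterion (1) minimizes $\sum_aL(\mathcal C_a)$ over the clusters $\mathcal C_a$.

**Lemma 2 (Quadratic approximation).** Fix $\beta'>0$. Uniformly over $|\mathcal C|\ge\beta'n$, both $h=f_{\mathcal C}$ and $h=q_{\mathcal C}$ satisfy
$$h(0)\le Cn\varepsilon^2,\qquad h(m)\ge n\min(\|m\|,t_0)^2/C-Cn\varepsilon^2.\tag{4}$$
In particular, their minimizers exist and have norm $O(\varepsilon)$. For $\|m\|=O(\varepsilon)$ we have $|f_{\mathcal C}(m)-q_{\mathcal C}(m)|=O(bn\varepsilon^4)$.

*Proof.* Put $v_i=\theta_{z_i}-m$ and $t=\|m\|+M\delta$. Then
$$q_{\mathcal C}(m)=\sum_{\mathcal C}w_i\|v_i\|^2+2\sum_{\mathcal C}w_ir_i\langle u_i,v_i\rangle.$$
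The second sum is $O(\sqrt n\,t)$ by (F1) and (F3), which proves (4) for $q_{\mathcal C}$.

The function $\varphi(u)=\rho(\sqrt u)$ is concave and satisfies $u|\varphi''(u)|\le C(1+1/u)$. For $\|m\|\le t_0$, Taylor's theorem gives
$$|f_{\mathcal C}-q_{\mathcal C}|\le Cb\sum_i\big(\langle u_i,v_i\rangle^2+\|v_i\|^4\big)\le Cb(t^2+nt^4)=o(nt^2).$$
This proves the last claim, and (4) for $f_{\mathcal C}$ on this ball.

Now let $\|m\|>t_0$, so that $t/2\le\|v_i\|\le t$. With $g_i=|\langle u_i,v_i\rangle|$ we have $\sum_ig_i^2\le Ct^2$ and
$$\|x_i-m\|^2\ge r_i^2-2r_ig_i+t^2/4,\qquad \|x_i-m\|\ge r_i-g_i.$$
Let $J=1+(\rho(t)-\rho(1))_+$ and $J'=\sup_{y\ge t}\rho'(y)$. Then $tJ'\le CJ$. For $t\le2M$ this follows from $\rho'(y)\le C(1+1/y)$. For $t>2M$ it follows from $t\rho'(t)\le2\{\rho(t)-\rho(t/2)\}$.

Only $O(t^{-2})=o(n)$ indices have $g_i>t^2/(16\bar r)$. By concavity, at least $\beta'n/4$ terms of $f_{\mathcal C}$ are therefore at least $\varphi(\bar r^2+t^2/8)-\varphi(\bar r^2)$. This quantity is at least $\min(t^2,1)/C$ and at least $\{\rho(t)-\rho(\bar r)\}/8$. Hence it is at least $t_0^2J/C$.

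A term can be negative only if $r_ig_i>t^2/8$. If also $g_i\le t/16$, then $r_i-g_i\ge t$ and the term is at least $-g_iJ'$. Such terms total at least $-C\sqrt nJ$. Only $O(1)$ indices have $g_i>t/16$, and each contributes at least $-\{\rho(t)-\rho(0)\}-tJ'\ge-C\sqrt nJ$.

Since $nt_0^2\ge n^{3/4}$, we obtain $f_{\mathcal C}(m)\ge nt_0^2/C$. ∎

Let $\bar\theta_{\mathcal C}$ be the $w$-weighted mean of the $\theta_{z_i}$ over $\mathcal C$. Put $D(\mathcal C)=\sum_{\mathcal C}w_i\|\theta_{z_i}-\bar\theta_{\mathcal C}\|^2$, and recall $B$ from (2).

**Lemma 3 (Cost of a large cluster).** Uniformly over $|\mathcal C|\ge\beta'n$, we have $B(\mathcal C)=O(1)$ and
$$\min q_{\mathcal C}=D(\mathcal C)-B(\mathcal C)+O\big(\sqrt{n/p}+n\delta/\sqrt p\big).\tag{5}$$
Consequently
$$L(\mathcal C)=D(\mathcal C)-B(\mathcal C)+O(\mathfrak r),\qquad \mathfrak r=\sqrt{n/p}+n\delta/\sqrt p+bn\varepsilon^4.\tag{6}$$
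If $p/n\to\infty$, then $\mathfrak r=o(1+n\delta^2)$.

*Proof.* The minimizer of $q_{\mathcal C}$ is the weighted mean, and so
$$\min q_{\mathcal C}=D(\mathcal C)-\frac{\|\sum_{\mathcal C}w_ir_iu_i\|^2}{W(\mathcal C)}+2\sum_{\mathcal C}w_ir_i\langle Pu_i,\theta_{z_i}-\bar\theta_{\mathcal C}\rangle.$$
The fraction equals $B(\mathcal C)\{1+O(\|\Gamma_0\|)\}$. The last sum is $O(n\delta/\sqrt p)$ by Cauchy–Schwarz. Lemma 2 then gives (6), and the final claim uses $bn\varepsilon^4=b\varepsilon^2(1+n\delta^2)$. ∎

For a labeling, let $W_{ak}$ be the weight of $\{i:c_i=a,z_i=k\}$. Put $W_a=\sum_kW_{ak}$, $V_k=\sum_aW_{ak}$ and
$$\chi_a=\sum_k\frac{W_{ak}^2}{W_aV_k}\in[0,1],\qquad \omega=\min_{k\ne l}\frac{V_kV_l}{V_k+V_l}\|\theta_k-\theta_l\|^2\asymp n\delta^2.$$
Set $\chi_a=0$ for an empty cluster.

**Lemma 4 (Cost of mixing classes).** We have $\sum_aD(\mathcal C_a)\ge\omega\sum_a(1-\chi_a)$. If $\sum_a(1-\chi_a)\to0$, then $\operatorname{err}(c)\to0$.

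*Proof.* For each nonempty cluster,
$$D(\mathcal C_a)=\sum_{k<l}\frac{W_{ak}W_{al}}{W_a}\|\theta_k-\theta_l\|^2\ge\omega\sum_k\frac{W_{ak}(W_a-W_{ak})}{W_aV_k}.$$
The sums on the right add up over $a$ to $\sum_a(1-\chi_a)$.

Let $k(a)$ maximize $W_{ak}$. Every other $k$ has $W_{ak}\le W_a/2$. If $\sum_a(1-\chi_a)\to0$, it follows that $\sum_a\sum_{k\ne k(a)}W_{ak}=o(n)$. Hence $k(\cdot)$ is a bijection, and (F1) shows that $o(n)$ observations are misclustered. ∎

**Lemma 5 (Attainable moments).** For vector-valued $g_n$ as in (F2), consider the set of vectors $(n^{-1}\sum_{c_i=a}g_n(z_i,r_i))_{a\le K}$ over all labelings. It converges in Hausdorff distance to the set of vectors $(\mathbb E[g(z,\xi);c=a])_{a\le K}$ over all random labels.

*Proof.* The limit set is convex, and it is compact by weak-* compactness of the conditional label probabilities. By (F2), the support functions $n^{-1}\sum_i\max_a\langle y_a,g_n(z_i,r_i)\rangle$ converge to its support function. So the convex hulls converge. By the Shapley–Folkman lemma, each empirical set is within $O(\max_i\|g_n(z_i,r_i)\|/n)=O(b/n)$ of its convex hull. ∎

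### A.3 Proof of Theorem 1

Here $w_i=1/(2r_i)$ and $B(\mathcal C)=|\mathcal C|/(4W(\mathcal C))$. Let $R=\max_ir_i=r_{i^*}$ and $A=R-H/2$. By (F2), $V_k\sim n\pi_k/(2H)$ and $R\ge H-o(1)$. Hence
$$A\ge R/2-o(1),\qquad \omega/A=(1+o(1))\,\Omega/\Omega_*.$$
A singleton has $L(\{i\})=-r_i$. Other clusters gain appreciably less than $R$.

**Lemma 6 (Clusters of any size).** If $|\mathcal C|\ge2$, then $L(\mathcal C)\ge-(0.6+o(1))R$.

*Proof.* Apply $I-P$, which shortens distances and maps $x_i$ to $r_i'u_i'$ with $\|u_i'\|=1$. The Gram matrix of the $u_i'$ is $I_n+o(1)$ in operator norm, and $\sum_i(r_i-r_i')\le R\sum_i\|Pu_i\|^2=o(R)$. The map $r\mapsto\|ru-m\|-r$ is nonincreasing, so
$$L(\mathcal C)\ge R\min_mh(m)-o(R),\qquad h(m)=\sum_{\mathcal C}(\|u_i'-m\|-1).$$

Let $N=|\mathcal C|$ and $t=\|m\|$. The inequality $\sqrt{1+y}\ge1+y/2-y^2/2$, valid for $y\ge-1$, gives
$$h(m)\ge Nt^2/2-(1+o(1))t\sqrt N-Nt^4-5t^2.$$
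For $N$ above an absolute constant $N_0$, this is at least $-0.6$ on $t\le3/\sqrt N$ and positive on the boundary. Since $h$ is convex and $h(0)=0$, its minimum lies in that ball.

For $2\le N\le N_0$, the $u_i'$ are within $o(1)$ of an orthonormal system. For that system the centroid is optimal by symmetry. Its value is $N(\sqrt{1-1/N}-1)\ge\sqrt2-2>-0.6$. ∎

*Part (a).* Fix a small $\beta'>0$, and let $N_{ak}=\#\{i:c_i=a,z_i=k\}$. We have both $N_{ak}/4\le RW_{ak}/2$ and $N_{ak}/4\le(H/2+o(1))V_k$. Combine these with coefficients $1-W_{ak}/V_k$ and $W_{ak}/V_k$, and sum over $k$:
$$B(\mathcal C_a)\le H/2+(R/2)(1-\chi_a)+o(1).$$
For $|\mathcal C_a|\ge\beta'n$, expansion (6) now gives
$$L(\mathcal C_a)\ge D(\mathcal C_a)-H/2-A(1-\chi_a)-\big(C\sqrt{\beta'}+o(1)\big)(A+\omega).\tag{7}$$
Smaller clusters also satisfy (7), with $C$ independent of $\beta'$. Indeed $L(\mathcal C_a)\ge-R$, while (F1) gives $\chi_a\le C\sqrt{\beta'}$ and $D(\mathcal C_a)\le C\sqrt{\beta'}\omega$.

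The true partition costs $-KH/2+o(A+\omega)$. Summing (7) and using Lemma 4, a minimizer satisfies
$$(\omega-A)\sum_a(1-\chi_a)\le\big(C\sqrt{\beta'}+o(1)\big)(A+\omega).$$
As $\beta'$ is arbitrary, $\sum_a(1-\chi_a)\to0$, and Lemma 4 proves (a).

*Part (b).* Merge two classes attaining $\omega$, and make $\{i^*\}$ a cluster. By (6), the cost is at most
$$-(K-1)H/2-R+\omega+o(A)\le-KH/2-(\vartheta-o(1))A.\tag{8}$$
A labeling with error at most a small $\eta$ has $B(\mathcal C_a)\le H/2+C\sqrt\eta+o(1)$ for all $a$. Its cost is at least $-KH/2-C\sqrt\eta-o(A)$, which exceeds (8) for small enough $\eta$.

Now let $F$ be a point mass or have unbounded support, and fix a small $\beta'$. Clusters of size at least $\beta'n$ have $B\le H/2+o(A)$. In the first case all radii are $H+o(1)$, and in the second $A\to\infty$. By (8), a minimizer must therefore have a cluster $\mathcal C_a$ of size below $\beta'n$. Choose it to contain $i^*$ if possible.

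Suppose $\mathcal C_a$ is not a singleton. Move its members to the largest cluster, and then make $\{i^*\}$ the new cluster $a$. By Lemma 6, the cost of cluster $a$ falls by at least $(0.4-o(1))R$. By (6) and (F1), the other costs rise by at most $(C\sqrt{\beta'}+o(1))A$. For small $\beta'$ this contradicts minimality. ∎

### A.4 Proof of Theorem 2

*Part (a).* The true labeling satisfies the size constraint for large $n$. If $\lambda=\infty$, then (6) and $B=O(1)$ give $\sum_aD(\hat{\mathcal C}_a)=o(n\delta^2)$, and Lemma 4 applies.

Let $\lambda<\infty$. Apply Lemma 5 to the functions $1$, $w$ and $w\psi$, each multiplied by the class indicators. By (6), the cost of a size-constrained labeling is $\lambda\mathcal D-\mathcal B+o(1)$, evaluated at its empirical moments.

Every feasible random label is a limit of size-constrained labelings, because mixing it slightly with $z$ makes the constraints strict. Hence every subsequential limit $c$ of minimizers minimizes $\lambda\mathcal D-\mathcal B$ over feasible labels.

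If $\lambda>\lambda_*$, this forces $\mathcal D(c)=0$, so $c$ is a relabeling of $z$. If $\lambda<\lambda_*$, no relabeling of $z$ is a minimizer. The error is a continuous function of the moments, and the set of minimizing moment vectors is compact. This proves (a).

*Part (b).* If $\psi$ is almost surely constant, then so is $\mathcal B$, and $\lambda_*=0$.

Otherwise choose a bounded function $g(\xi)$ with $\mathbb E[wg]=0$ and $\mathbb E[w\psi g]\ne0$. Choose probabilities $\pi_a'>\beta$ with $\pi_1'\ne\pi_2'$. Given $(z,\xi)$, draw $c$ with probabilities $\pi_1'+tg(\xi),\ \pi_2'-tg(\xi),\ \pi_3',\dots,\pi_K'$. For small $|t|$ this label is feasible, $\mathcal D(c)>0$, and
$$\mathcal B(c)-\mathcal B(z)=t\,\frac{\mathbb E[w\psi g]}{\mathbb Ew}\Big(\frac1{\pi_1'}-\frac1{\pi_2'}\Big).$$
This is positive for one sign of $t$, so $\lambda_*>0$.

*Part (c).* Every limit $c$ maximizes $\mathcal B(c)=\sum_a\Pr(c=a)/(4\mathcal W_a)$. Suppose two labels both have conditional probability, given $\xi$, bounded below on a set of positive $F$-measure. As $F$ has no atoms, some bounded $g$ supported on that set has $\mathbb Eg=0$ and $\mathbb E[wg]\ne0$.

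Transferring conditional probability $tg$ between the two labels preserves the cluster sizes and makes $\mathcal B$ strictly convex in $t$. This contradicts maximality at $t=0$. Thus $c$ is a function of $\xi$, and so is independent of $z$. ∎

### A.5 Proof of Theorem 3

The hypotheses give $S^{-2}\asymp\Delta^{-2}+p/(n\Delta^4)\to0$ and $n^2\delta^2\gg\sqrt{n^3/p}\ge n^{\kappa/2}$. Therefore
$$(np)^{-1/2}+\delta/\sqrt p+b/n^2=o(\delta^2),\qquad \mathfrak r=o(n\delta^2).\tag{9}$$
We prove one contraction lemma, in the style of Lu and Zhou (2016), and apply it to both procedures.

Call weights $\hat w_i$ *accurate* if
$$\max_i|\hat w_ir_i^2-1|=o(\min\{1,n\delta^2\}),\qquad \sum_i(\hat w_ir_i-r_i^{-1})^2\le Cbn\varepsilon^4.$$

**Lemma 7 (Accuracy of the weights).** The weights of Algorithm 1 are accurate. So are the weights $\hat w_i=(\|x_i-\hat m_{\hat c_i}\|^2+1/p)^{-1}$ at a minimizer of the logarithmic criterion.

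*Proof.* Let $\hat m$ be the center used for observation $i$, and put $v_i=\theta_{z_i}-\hat m$. Lemma 2 gives $\|v_i\|\le C\varepsilon$, so
$$|\hat w_ir_i^2-1|\le C\big(r_i^{-1}|\langle u_i,v_i\rangle|+r_i^{-2}\varepsilon^2\big).$$
The second accuracy bound follows from (F3).

By stationarity, $\hat m$ is a convex combination $\sum_ja_jx_j$ over its cluster, with $a_j$ proportional to $\|x_j-\hat m\|^{-1}$ or to $\hat w_j$. In either case $a_jr_j\le Cn^{\kappa/100}/n$. Separating the term $j=i$,
$$|\langle u_i,v_i\rangle|\le C\delta\sqrt{n/p}+Cn^{\kappa/100}(n^{-1}+p^{-1/2}).$$
Thus $\max_i|\hat w_ir_i^2-1|\le Cb\varepsilon(\varepsilon+\sqrt{n/p})$, which suffices by (9). ∎

Fix $\eta\in(0,1/4)$, and write $\delta_{kl}=\|\theta_k-\theta_l\|$ and $|E|_*=\sum_{i\in E}r_i^{-2}$. Let $m_a^{(i)}$ be the mean of the true class $a$ with weights $r_j^{-2}$, omitting observation $i$. Define
$$E_0=\big\{i:\ 2r_i\langle u_i,m_l^{(i)}-m_{z_i}^{(i)}\rangle\ge(1-\eta)\delta_{z_il}^2\ \text{ for some }l\ne z_i\big\}.$$

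**Lemma 8 (One corrected step).** We have $|E_0|_*=o(n)$. There is $\eta_1>0$, depending on $\eta$, with the following property. Let $\hat w$ be accurate, and let $c$ have error set $E=\{i:c_i\ne z_i\}$ with $|E|_*\le\eta_1n$. Define $Q$ by (3). If $Q_{ic_i'}\le Q_{iz_i}+o(\delta^2)$ uniformly in $i$, then the error set $E'$ of $c'$ satisfies
$$|E'\setminus E_0|_*\le C_\eta S^{-2}\big(|E|_*+o(1)\big).$$

*Proof.* Put $e=|E|_*/n$. Write
$$\hat m_a=\hat\theta_a+\sum_j\hat\alpha_{aj}u_j,\qquad \hat\alpha_{aj}=\mathbf 1\{c_j=a\}\,\hat w_jr_j/\hat W_a,$$
where $\hat\theta_a$ is the corresponding weighted mean of the $\theta_{z_j}$. Then $\|\hat\theta_a-\theta_a\|\le Ce\delta$. Accuracy and (9) give
$$\Big\|\sum_j\hat\alpha_{aj}u_j\Big\|^2=\frac1{\hat W_a}+o(\delta^2),\qquad \Big\|P\sum_j\hat\alpha_{aj}u_j\Big\|=o(\delta),\tag{10}$$
and also $r_i\hat\alpha_{ai}=\mathbf 1\{c_i=a\}/\hat W_a+o(\delta^2)$.

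Let $\hat T_{ia}=\langle u_i,\hat\theta_a\rangle+(\Gamma_0\hat\alpha_a)_i$. When we expand (3), all terms in $1/\hat W_a$ cancel:
$$Q_{ia}=r_i^2+2r_i\langle u_i,\theta_{z_i}\rangle+\delta_{z_ia}^2-2r_i\hat T_{ia}+(O(e)+o(1))\delta^2.$$
For small $\eta_1$, an error $c_i'=l\ne z_i$ thus implies $2r_i(\hat T_{il}-\hat T_{iz_i})\ge(1-\eta/2)\delta_{z_il}^2$.

Define $\alpha_a$ and $T_{ia}$ in the same way from the true labels and the weights $r_j^{-2}$. Omitting $i$ changes only a normalization, so
$$r_i|\langle u_i,m_a^{(i)}\rangle-T_{ia}|\le Cb/(n\sqrt p)=o(\delta^2).$$
Every $i\in E'\setminus E_0$ therefore has $\max_a|\hat T_{ia}-T_{ia}|\ge\eta\delta^2/(Cr_i)$.

The unnormalized versions of $\hat\alpha_a$ and $\alpha_a$ differ by at most $Cn(e+b\varepsilon^4)$ in squared norm. By Cauchy–Schwarz, their normalizers differ by at most $Cn(e+b\varepsilon^4)^{1/2}$. Hence $\|\hat\alpha_a-\alpha_a\|^2\le C(e+b\varepsilon^4)/n$, and
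$$|E'\setminus E_0|_*\le\frac{C_\eta}{\delta^4}\sum_{i,a}(\hat T_{ia}-T_{ia})^2\le C_\eta\Big(\frac{ne^2}{\Delta^2}+\frac p{\Delta^4}(e+b\varepsilon^4)\Big).$$
Since $pb\varepsilon^4/\Delta^4\le Cb\varepsilon^2S^{-2}=o(S^{-2})$, this is the stated bound.

In the same way, $|E_0|_*\le C\delta^{-4}\sum_{i,a}T_{ia}^2\le CnS^{-2}=o(n)$. ∎

*The logarithmic criterion.* Here $w_i=(r_i^2+1/p)^{-1}$, so $B(\mathcal C)=1+O(b/p)$. By (6) and (9), a minimizer has $\sum_aD(\hat{\mathcal C}_a)=o(n\delta^2)$. Lemma 4 gives $\operatorname{err}(\hat c)\to0$. After relabeling, its error set has $|E|_*=o(n)$, and moving one observation respects the size constraint.

Each center $\hat m_a$ is the $\hat w$-weighted mean of its cluster. Consider moving $i$ from $l=\hat c_i$ to $k=z_i\ne l$, and put $y_a=\|x_i-\hat m_a\|^2+1/p$. Bound each logarithm above by its tangent at the current centers, and recenter the two resulting weighted sums of squares. Minimality then gives
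$$\log\frac{y_k}{y_l}\ \ge\ \frac{y_k-1/p}{y_k^2(\hat W_k+1/y_k)}+\frac{y_l-1/p}{y_l^2(\hat W_l-1/y_l)}\ \ge\ \Big(1-\frac{Cb}n\Big)\Big(\frac1{y_k\hat W_k}+\frac1{y_l\hat W_l}\Big).$$
Multiply by $y_l$ and use $y_l\log(y_k/y_l)\le y_k-y_l$. Either $y_k-y_l\ge\hat W_k^{-1}+\hat W_l^{-1}$, or else $y_l/y_k\ge1-Cb/n$. In both cases
$$y_k-y_l\ge\hat W_k^{-1}+\hat W_l^{-1}-Cb/n^2.$$
By (9), this says that $Q_{il}\le Q_{ik}+o(\delta^2)$. Lemma 8 with $c=c'=\hat c$ yields
$$|E\setminus E_0|_*\le C_\eta S^{-2}\big(|E_0|_*+o(1)\big).\tag{11}$$

*Algorithm 1.* Let $\Theta$ have rows $\hat w_i^{1/2}(\theta_{z_i}-\bar\theta)$, where $\bar\theta$ is the $\hat w$-weighted mean, and let $U$ have rows $u_i$. Then
$$Y=\Theta+\Pi\operatorname{diag}(\hat w_i^{1/2}r_i)U.$$
Accuracy, the bound on $\Gamma_0$, and $\|\Theta U^\top\|\le Cn\delta/\sqrt p$ give $\|YY^\top-\Pi-\Theta\Theta^\top\|=o(n\delta^2)$. Since $\hat\Lambda$ and $\Theta\Theta^\top$ have rank at most $K$, their squared Frobenius distance is $o(n^2\delta^4)$.

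Row $i$ of $\Theta\Theta^\top$ is $\hat w_i^{1/2}h_{z_i}$, where $h_k=\Theta(\theta_k-\bar\theta)$. The rows of classes $k$ and $l$ show that $\|h_k-h_l\|^2\ge n\delta^4/C$. For the labels from step 3, the weighted within-cluster sum of squares of the $h_{z_i}$ is $o(n^2\delta^4)$. The proof of Lemma 4, with $h_k$ and $\hat w_i$ in place of $\theta_k$ and $w_i$, gives $|E|_*=o(n)$ after relabeling.

By induction, Lemma 8 applies at every iteration of step 4, with contraction factor $C_\eta S^{-2}\le1/2$. Before the last iteration the contribution of the initial error is $o(1)$. So the output also satisfies (11).

*From (11) to the risk.* Let $N$ count the indices in $E\setminus E_0$ with $\xi_i\le S/\eta$. By (11), $N\le C_\eta(|E_0|_*+o(1))$. As $N$ is an integer, $N\le2C_\eta|E_0|_*$ for large $n$. Hence, on $\mathcal G_n$,
$$|E|\le\sum_{i\in E_0}(1+C_\eta\xi_i^{-2})+\#\{i:\xi_i>S/\eta\}.\tag{12}$$

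Let $z_i=k$ and $v=m_l^{(i)}-m_k^{(i)}$. The calculation in (10) and fact (F2) show that, on $\mathcal G_n$,
$$\|v\|^2\le(1+o(1))\Big(\delta_{kl}^2+\frac{\pi_k^{-1}+\pi_l^{-1}}{n\,\mathbb E\xi^{-2}}\Big).$$
The vector $v$ does not involve $Z_i$. Given all other variables, $r_i\langle u_i,v\rangle$ is centered normal with variance at most $\xi_i^2\sigma^2\|v\|^2/p$. Therefore
$$\Pr(i\in E_0,\ \mathcal G_n\mid z_i=k,\xi_i)\le\sum_{l\ne k}\bar\Phi\Big(\frac{(1-2\eta)S_{kl}}{2\xi_i}\Big).$$
For $x\ge0$ we have $x^2\bar\Phi((1-2\eta)x)\le C_\eta\bar\Phi((1-3\eta)x)$. So the terms with $\xi_i^{-2}$ in (12) contribute at most $C_\eta S^{-2}=o(1)$ times this probability bound with $3\eta$ in place of $2\eta$. Take expectations, add $\Pr(\mathcal G_n^c)$, and rename $3\eta$ as $\eta$. ∎

### A.6 Proof of Theorem 4

As in Ndaoud (2022), we compare with a supervised problem. Code the labels as $\pm1$ and take centers $\pm\mu$, with $\mu$ uniform on the sphere of radius $\Delta/2$. Reveal all $\xi_j$ and all labels except $z_i$. Put
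$$V=\sum_{j\ne i}\xi_j^{-2},\qquad \hat\mu=V^{-1}\sum_{j\ne i}z_jX_j/\xi_j^2,$$
so that conditionally $\hat\mu\sim N(\mu,I_p/V)$.

The posterior weight of $z_i$ is an increasing function of $\|V\hat\mu+z_iX_i/\xi_i^2\|$. The Bayes rule is thus $\operatorname{sign}\langle\hat\mu,X_i\rangle$, and its error is $\mathbb E\,\mathcal T(\langle\mu,\hat\mu\rangle/\|\hat\mu\|)$. The argument of $\mathcal T$ equals $(1+o_P(1))S/2$. So this error is at least $(1-o(1))\mathcal T((1+\eta)S/2)$.

It remains to handle label switching. Given an estimator $\hat z$, let $y=n^{-1}\sum_j\hat z_jz_j$, so that $\operatorname{err}(\hat z)=(1-|y|)/2$. Let $h(x)$ be $\sqrt n\,x$ clipped to $[-1,1]$. Predict $z_i$ by $\hat z_i$ times a random sign with mean $h(n^{-1}\sum_{j\ne i}\hat z_jz_j)$. This uses only revealed information.

If $|y|\ge2/\sqrt n$, the average error of these predictions equals $\operatorname{err}(\hat z)$. Otherwise its conditional mean is at most $\frac12+\frac1{2\sqrt n}\le(1+o(1))\operatorname{err}(\hat z)$. This proves the lower bound.

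Under regular variation, Breiman's lemma gives $\mathcal T(t)\sim C_\nu\Pr(\xi>t)$. Since $S\to\infty$ and $S\le n^{3/2}$, the term $O(n^{-q})$ in Theorem 3 is negligible for large $q$. That theorem, whose proof is uniform over centers at distance $\Delta$, bounds the risk by
$$\{(1-\eta)^{-\nu}+C\eta^\nu+o(1)\}\,\mathcal T(S/2).$$
Let $\eta\downarrow0$ in both bounds. ∎

### A.7 Proof of Theorem 5

Now $\delta=o(1/n)$ and $\sqrt{n/p}=o(1/n)$. Let $|\mathcal C|\ge\beta n$ and $W=W(\mathcal C)$. By (5), $\min q_{\mathcal C}=-1+o(1/n)$.

Put $y_i=w_i(\|x_i-m\|^2-r_i^2)$. Then $f_{\mathcal C}=\sum_{\mathcal C}\log(1+y_i)$ and $q_{\mathcal C}=\sum_{\mathcal C}y_i$. Let $\bar m$ minimize $q_{\mathcal C}$, so that $q_{\mathcal C}(m)=\min q_{\mathcal C}+W\|m-\bar m\|^2$. By Lemma 2, every minimizer of $f_{\mathcal C}$ lies within $C\sqrt b/n$ of $\bar m$.

On that ball, $\theta_{z_i}-m$ is within $C\sqrt b/n$ of $-W^{-1}\sum_{\mathcal C}w_jr_ju_j$. Expanding $y_i$ and using (F3),
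$$y_i=-(1+o(1))\,w_i/W+y_i',\qquad \|y'\|\le Cb/n=o(n^{-1/2}).$$
A second-order expansion of the logarithm gives
$$L(\mathcal C)=-1-\frac{\sum_{\mathcal C}w_i^2}{2W^2}+o(1/n).$$

Labelings with vanishing error therefore cost
$$-K-\frac{\mathbb E\xi^{-4}}{2n(\mathbb E\xi^{-2})^2}\sum_a\frac1{\pi_a}+o(1/n).$$
Move a little mass from a smallest $\pi_a$ to another class. This gives $\pi'$ with $\min_a\pi'_a>\beta$ and $\sum_a1/\pi_a'>\sum_a1/\pi_a$. Apply Lemma 5 to $(1,w,w^2)$ and an independent label with law $\pi'$. We obtain size-constrained labelings whose cost is the same expression with $\pi'$ in place of $\pi$. It is smaller, so no sequence of minimizers has vanishing error. ∎

### A.8 Proof of Theorem 6

The pair $m_1=m_2=0$ is allowed, so (4) places both optimal centers within $O(\varepsilon)$ of the origin. We may therefore replace $f$ by $q$, at a cost of $O(bn\varepsilon^4)$.

Let $\|v\|_{(s)}$ be the Euclidean norm of the $s$ largest coordinates of $v$ in absolute value. Minimizing coordinate by coordinate shows that the quadratic cost of a labeling is $\min q_{[n]}-\|T\|_{(s)}^2$, where
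$$T=\Big(\frac{W_1W_2}{W_1+W_2}\Big)^{1/2}(\bar x_1-\bar x_2)=y(\theta_1-\theta_2)+\sum_i\alpha_iu_i$$
and $\bar x_a$ are the weighted cluster means. Direct calculation gives
$$y^2\delta^2=D([n])-D(\mathcal C_1)-D(\mathcal C_2),\qquad \tau^2:=\|\alpha\|^2=B(\mathcal C_1)+B(\mathcal C_2)-B([n]).$$

Since $\Sigma_k=I_p$, the $u_i$ are uniform on the sphere and independent of all $(z_j,r_j)$. Multiply them by independent copies of $\chi_p/\sqrt p$ to make them Gaussian. With probability tending to one, this changes every $T$ by $O(\sqrt{n/p})$. Gaussian concentration and a union bound over the $2^n$ labelings then give, uniformly,
$$\|T\|_{(s)}=\Psi(\tau,y)^{1/2}+O(\sqrt{n/p}),\qquad \Psi(\tau,y)=\mathbb E\big\|\tau Z/\sqrt p+y(\theta_1-\theta_2)\big\|_{(s)}^2,$$
where $Z\sim N(0,I_p)$. Thus a minimizer of the criterion maximizes $\Psi(\tau,y)$ up to $O(\mathfrak r)$.

*Part (a).* We have $\Psi(\tau,y)^{1/2}=\tau\Psi(1,0)^{1/2}+O(\sqrt n\,\delta)$ and $\gamma\le\Psi(1,0)\le1$. Let $\bar\psi=\mathbb E[w\psi]/\mathbb Ew$. The construction in Theorem 2(b) and Lemma 5 give size-constrained labelings with $\tau^2\ge\bar\psi+\eta_0$, for some $\eta_0>0$. By (F1), labelings with small enough error have $\tau^2\le\bar\psi+\eta_0/2$. They cannot be optimal when $n\delta^2\le\lambda_0$ and $\lambda_0$ is small.

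*Part (b).* Here $\tau=1+O(b/p)$ for every labeling, so we may set $\tau=1$. Let $y_0$ be the value of $|y|$ at the true labeling. Then $|y|\le y_0$ and $y_0^2\delta^2=D([n])\asymp n\delta^2$.

Evaluate the norm on the $s$ coordinates where $|Z_j|$ is largest. The cross term has mean zero by symmetry, and each coordinate is chosen with probability $s/p$. Hence $\Psi(1,y_0)\ge\Psi(1,0)+\gamma y_0^2\delta^2$. Since $\Psi(1,\cdot)$ is even and convex,
$$\Psi(1,y_0)-\Psi(1,y)\ge(1-|y|/y_0)\,\gamma y_0^2\delta^2.$$
By (9), a minimizer has $|y|/y_0\to1$. Therefore $D(\mathcal C_1)+D(\mathcal C_2)=o(n\delta^2)$, and Lemma 4 completes the proof. ∎
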